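# A Short Proof of the Error Bound for the Spectral Stein Gradient Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Stein Gradient Estimator (SSGE) of Shi, Sun and Zhu recovers the gradient of a log density from samples. We give a short proof of its error bound. We write the error exactly in the eigenbasis of the sample and bound it there by a single inequality. The only probabilistic input is the variance of two sample means. Unlike earlier proofs, ours needs no perturbation bound for eigenfunctions or for powers of operators. It gives explicit constants, and the resulting bound contains neither the eigengap nor the polynomial factors in the number of eigenfunctions.

## 1 Introduction

Many distributions used in learning and inference can be sampled but have no tractable density. Algorithms for such implicit distributions often need $\nabla_x\log q(x)$, which must then be estimated from samples. Shi et al. (2018) proposed SSGE for this task. It expands each component of the gradient in $J$ kernel eigenfunctions, obtains the coefficients from Stein's identity, and approximates the eigenfunctions by the Nyström method. Their main result, Theorem 2, bounds the $L^2(q)$ error of this estimator.

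Earlier analyses follow two routes. The original one compares each Nyström eigenfunction with the true one, and then compares their derivatives and the coefficients. It uses nine lemmas, five of them quoted from the literature. The second route, due to Zhou et al. (2020), is the simplest we know of. It identifies SSGE with spectral cut-off regularization and applies the general theory of spectral filters, including perturbation bounds for powers of operators.

In this paper we prove the theorem directly. In the eigenbasis of the sample, each of the first $J$ coordinates of the error is a coordinate of one centered sample mean, divided by an eigenvalue. The remaining coordinates are those of the target. Weyl's inequality and Markov's inequality then give the bound. The proof consists of Section 3.1 and Appendix A. Appendix B, which the main theorem does not need, recovers the separate bound of Shi et al. on the estimation error.

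## 2 Background

This section fixes the setting and recalls the estimator and some textbook facts.

Let $q$ be a continuously differentiable density on $\mathcal X\subset\mathbb R^d$ that gives full mass to the interior of $\mathcal X$. Let $x^1,\dots,x^M$ be i.i.d. samples from $q$. We fix a coordinate $i$ and write $\partial=\partial/\partial x_i$ and $g=\partial\log q$. The norm of $L^2(\mathcal X,q)$ is $\|\cdot\|_q$.

Let $k$ be a fixed positive definite kernel with continuous second order partial derivatives, such that

$$
\kappa=\sup_x k(x,x)<\infty,\qquad \kappa'=\mathbb E_q\big[\partial_{x_i}\partial_{y_i}k(x,y)|_{y=x}\big]<\infty. \tag{1}
$$

These conditions are implicit in Shi et al. They hold for a twice continuously differentiable kernel on a compact domain, which is the setting of their proof. They also hold for the RBF kernel of bandwidth $\sigma$, with $\kappa=1$ and $\kappa'=\sigma^{-2}$. Section 5 shows that the theorem needs some condition of this kind.

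### 2.1 The Nyström Method and SSGE

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the operator $v\mapsto\int k(\cdot,y)v(y)q(y)\,dy$ on $L^2(\mathcal X,q)$, with orthonormal eigenfunctions $\psi_j$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Gram matrix $K=(k(x^m,x^n))_{m,n}$, with orthonormal eigenvectors $u_j$. Put $\hat\mu_j=\lambda_j/M$. Finite lists of eigenvalues are padded with zeros.

When $\lambda_J>0$, SSGE is defined by

$$
\hat\psi_j=\frac{\sqrt M}{\lambda_j}\sum_{m=1}^M u_{jm}k(\cdot,x^m),\qquad
\hat\beta_j=-\frac1M\sum_{m=1}^M\partial\hat\psi_j(x^m),\qquad
\hat g=\sum_{j=1}^J\hat\beta_j\hat\psi_j. \tag{2}
$$

### 2.2 Kernel Operators

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_{\mathcal H}$. Write $k_x=k(x,\cdot)$. At interior points, the map $x\mapsto k_x$ has an $i$th partial derivative $k'_x\in\mathcal H$ (Steinwart & Christmann, 2008, Lemma 4.34). For $f\in\mathcal H$,

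$$
\langle f,k_x\rangle=f(x),\qquad \langle f,k'_x\rangle=\partial f(x),\qquad \|k_x\|_{\mathcal H}^2\le\kappa,\qquad \mathbb E_q\|k'_x\|_{\mathcal H}^2=\kappa'. \tag{3}
$$

Define two positive compact operators on $\mathcal H$, and their distance in operator norm:

$$
Tf=\mathbb E_q[f(x)k_x],\qquad \hat Tf=\frac1M\sum_{m=1}^M f(x^m)k_{x^m},\qquad \varepsilon=\|\hat T-T\|_{\rm op}.
$$

Then $\langle f,Tf\rangle=\|f\|_q^2$ and $\|T\|_{\rm op}\le\kappa$.

If $S:\mathcal H\to L^2(\mathcal X,q)$ is the inclusion, then $T=S^*S$, and $SS^*$ is the integral operator of Section 2.1. So the eigenvalues of $T$ are the $\mu_j$. The same argument for the empirical measure shows that those of $\hat T$ are the $\hat\mu_j$. Weyl's inequality, a direct consequence of the min–max principle, states that

$$
|\hat\mu_j-\mu_j|\le\varepsilon\quad\text{for all }j. \tag{4}
$$

## 3 Method

We first compute the error for a given sample, and then state the probabilistic bound.

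### 3.1 The Error in the Sample Eigenbasis

Suppose $\lambda_J>0$. For $j\le J$ put

$$
e_j=\sqrt{\hat\mu_j}\,\hat\psi_j=\lambda_j^{-1/2}\sum_m u_{jm}k_{x^m}.
$$

From $Ku_j=\lambda_ju_j$ we get $\langle e_j,e_l\rangle=\delta_{jl}$ and $e_j(x^m)=\sqrt{\lambda_j}\,u_{jm}$, hence $\hat Te_j=\hat\mu_je_j$. Complete these vectors to an orthonormal basis $(e_j)$ of $\mathcal H$ with $\hat Te_j=\hat\mu_je_j$ for all $j$. Let $\hat P$ be the orthogonal projection onto the span of $e_1,\dots,e_J$.

For $h\in\mathcal H$ define the *Stein residual*

$$
r_h=\frac1M\sum_{m=1}^M\big(k'_{x^m}+h(x^m)k_{x^m}\big).
$$

Let $a_j=\frac1M\sum_m\partial e_j(x^m)$. Definition (2) reads $\hat g=-\sum_{j\le J}(a_j/\hat\mu_j)e_j$, and (3) gives $\langle r_h,e_j\rangle=a_j+\hat\mu_j\langle h,e_j\rangle$. Therefore

$$
\langle h-\hat g,e_j\rangle=
\begin{cases}
\langle r_h,e_j\rangle/\hat\mu_j, & j\le J,\\[2pt]
\langle h,e_j\rangle, & j>J.
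\end{cases} \tag{5}
$$

**Proposition 1.** *If $\mu_J>0$ and $\varepsilon\le\mu_J/2$, then $\lambda_J>0$, and for every $h\in\mathcal H$,*

$$
\|\hat g-h\|_q^2\le\frac4{\mu_J}\|\hat Pr_h\|_{\mathcal H}^2+2\mu_J\|(I-\hat P)h\|_{\mathcal H}^2.
$$

*Proof.* By (4), $\hat\mu_j\ge\mu_J/2\ge\varepsilon$ for $j\le J$. In particular $\lambda_J>0$. Since $\|f\|_q^2=\langle f,Tf\rangle\le\langle f,(\hat T+\varepsilon I)f\rangle$ for all $f\in\mathcal H$, identity (5) gives

$$
\|\hat g-h\|_q^2\le\sum_{j\le J}\frac{\hat\mu_j+\varepsilon}{\hat\mu_j^2}\langle r_h,e_j\rangle^2+\sum_{j>J}(\hat\mu_j+\varepsilon)\langle h,e_j\rangle^2.
$$

The weights in the first sum are at most $2/\hat\mu_j\le4/\mu_J$. By (4), those in the second are at most $\mu_J+2\varepsilon\le2\mu_J$. ∎

It remains to take $h=g$, for which Stein's identity makes the residual a centered sample mean.

### 3.2 Theoretical Results

We use the first two assumptions of Shi et al. and a weaker form of the third.

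**Assumption 1.** Each $k_y$ is in the Stein class of $q$, that is, $\int_{\mathcal X}\nabla_x\big(k_y(x)q(x)\big)\,dx=0$.

**Assumption 2.** $\|g\|_q^2\le C<\infty$.

**Assumption 3.** $\mu_J>0$.

Their third assumption also requires $\mu_1,\dots,\mu_J$ to be distinct. If $g$ agrees $q$-almost everywhere with an element of $\mathcal H$, we identify it with the one of least norm. Otherwise $\|g\|_{\mathcal H}=\infty$, and the bounds (6) and (7) below are trivial.

**Theorem 1 (Error Bound of SSGE, proof in Appendix A).** *Under Assumptions 1–3, for every $\delta\in(0,1)$, with probability at least $1-\delta-4\kappa^2/(\mu_J^2M)$ the estimator is defined and*

$$
\|\hat g-g\|_q^2\le\frac{8(\kappa'+\kappa C)}{\delta\,\mu_JM}+2\mu_J\|g\|_{\mathcal H}^2. \tag{6}
$$

*In particular, with $\Delta_J=\min_{1\le j\le J}(\mu_j-\mu_{j+1})$, the error $\|\hat g-g\|_q^2$ is bounded by*

$$
J^2\left(O_p\Big(\frac1M\Big)+O_p\Big(\frac{C}{\mu_J\Delta_J^2M}\Big)\right)+J\,O_p\Big(\frac{C}{\mu_J\Delta_J^2M}\Big)+\|g\|_{\mathcal H}^2\,O(\mu_J). \tag{7}
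$$

Bound (7) is Theorem 2 of Shi et al. We obtain it for each fixed $J$ as $M\to\infty$. For $C>0$ we also obtain it, with constants independent of $J$, along every sequence $J=J_M$ for which the rate $C/(\mu_J\Delta_J^2M)$ stays bounded.

In (6), the tradeoff between the two errors depends on $J$ only through $\mu_J$. Keeping more eigenfunctions lowers the second term and raises the first.

## 4 Related Work

Apart from the original analysis, two lines of work are close to ours.

**Spectral Regularization of Score Estimators.** The operator form of SSGE used in Section 3.1 is due to Zhou et al. (2020). It rests on the correspondence between the eigenvectors of $K$ and of $\hat T$ (Rosasco et al., 2010). Zhou et al. also proved convergence rates that improve on (7) and involve no eigengap, so we do not claim the removal of the gap as new. Their analysis remains the one invoked in recent work (Yuan et al., 2026).

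Following Bauer et al. (2007), they treat general filters and smoothness conditions at a prescribed regularization level. They bound the $\mathcal H$-norm of the error using exponential concentration and perturbation bounds for powers of $T$. For the $L^2(q)$ norm, they indicate that the argument is to be repeated with a factor $T^{1/2}$.

Our argument is less general and has fewer steps. It works at the rank $J$ that SSGE uses, and identity (5) replaces the error decomposition. Because we bound the squared norm, $T$ appears only to the first power, where $T\preceq\hat T+\varepsilon I$ holds by the definition of $\varepsilon$.

**Principal Component Regression and Subspace Learning.** Identity (5) is the analogue of the usual expansion of the principal component regression estimator, with the Stein residual in place of the regression noise. See Wahl (2018, eq. (2.1)), who also works on the event $\hat\mu_J\ge\mu_J/2$. Controlling $T$ by a shift of $\hat T$ is a standard device, used for empirical eigenspaces by Rudi et al. (2013). Our contribution is the observation that these two ideas and a variance computation suffice for the whole theorem.

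## 5 Discussion

**Connection to Kernel Stein Discrepancy.** Summed over the coordinates $i$, the quantity $\|r_g\|_{\mathcal H}^2$ is the squared kernel Stein discrepancy between the sample and $q$ (Chwialkowski et al., 2016; Liu et al., 2016). Proposition 1 thus bounds the sampling error of SSGE by this discrepancy times $4/\mu_J$.

The proposition is deterministic, so it does not matter that $\hat\psi_j$ and $\hat\beta_j$ are computed from the same sample. A coefficient-by-coefficient analysis has to account for that dependence.

**The Conditions on the Kernel.** Assumptions 1–3 alone do not imply (7). Take $q$ uniform on $(0,1)$, $J=1$, and $k(x,y)=\phi(x)\phi(y)$ with $\phi(x)=(x(1-x))^{1/4}$. The assumptions hold and $g=0$, but $\kappa'=\infty$. Here

$$
\hat g=-\frac{\sum_m\phi'(x^m)}{\sum_m\phi(x^m)^2}\,\phi .
$$

The variable $\phi'(x^1)$ is symmetric, with tails asymptotic to a multiple of $t^{-4/3}$. By the stable limit theorem the numerator has order $M^{3/4}$. So $\|\hat g-g\|_q^2$ has order $M^{-1/2}$, whereas (7) would give $O_p(1/M)$.

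## 6 Conclusion

The error bound of SSGE follows from an exact formula for the error in the sample eigenbasis, Weyl's inequality, and the variance of a sample mean. Like the original theorem, the result concerns a fixed kernel. It does not cover a bandwidth chosen from the same sample.

## References

- Bauer, F., Pereverzev, S., and Rosasco, L. On regularization algorithms in learning theory. *Journal of Complexity*, 23(1):52–72, 2007.
- Chwialkowski, K., Strathmann, H., and Gretton, A. A kernel test of goodness of fit. In *ICML*, 2016.
- Davis, C. and Kahan, W. M. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.
- Liu, Q., Lee, J., and Jordan, M. A kernelized Stein discrepancy for goodness-of-fit tests. In *ICML*, 2016.
- Rosasco, L., Belkin, M., and De Vito, E. On learning with integral operators. *JMLR*, 11:905–934, 2010.
- Rudi, A., Canas, G. D., and Rosasco, L. On the sample complexity of subspace learning. In *NIPS*, 2013. arXiv:1408.5032.
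- Shi, J., Sun, S., and Zhu, J. A spectral approach to gradient estimation for implicit distributions. In *ICML*, 2018. arXiv:1806.02925.
- Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.
- Wahl, M. A note on the prediction error of principal component regression. arXiv:1811.02998, 2018.
- Yuan, D., Wang, Z., and Huang, Z. Generative modeling via nonparametric kernel score matching. arXiv:2612.11087, 2026.
- Zhou, Y., Shi, J., and Zhu, J. Nonparametric score estimators. In *ICML*, 2020. arXiv:2005.10099.

## Appendix A: Error Bound of SSGE

**Lemma 1.** *We have $\mathbb E\varepsilon^2\le\kappa^2/M$. Under Assumptions 1 and 2, every fixed $h\in\mathcal H$ with $\|h\|_q^2\le C$ satisfies*

$$
\mathbb Er_h=\mathbb E_q[(h-g)(x)k_x],\qquad \mathbb E\|r_h-\mathbb Er_h\|_{\mathcal H}^2\le\frac{2(\kappa'+\kappa C)}M.
$$

*Proof.* The mean $\bar Z$ of $M$ independent copies of a Hilbert-space-valued variable $Z$ satisfies $\mathbb E\|\bar Z-\mathbb EZ\|^2\le\mathbb E\|Z\|^2/M$, because the cross terms vanish.

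First let $Z$ be the operator $f\mapsto f(x)k_x$. Its Hilbert–Schmidt norm is $k(x,x)\le\kappa$. That norm dominates the operator norm, so $\mathbb E\varepsilon^2\le\kappa^2/M$.

Next let $Z=k'_x+h(x)k_x$. By (3), $\mathbb E\|Z\|_{\mathcal H}^2\le2\kappa'+2\kappa C$, which gives the variance bound.

Finally, the element $\mathbb E_q[k'_x+g(x)k_x]$ of $\mathcal H$ is zero. Indeed, by (3) and Assumption 1, its inner product with any $k_y$ is

$$
\int(\partial k_y+g\,k_y)\,q\,dx=\int\partial(k_y\,q)\,dx=0.
$$

Subtracting this element from $\mathbb Er_h=\mathbb E_q[k'_x+h(x)k_x]$ gives the formula for the mean. ∎

*Proof of Theorem 1.* By Lemma 1 and Markov's inequality, $\varepsilon\le\mu_J/2$ except with probability at most $4\kappa^2/(\mu_J^2M)$. On this event $\hat g$ is defined, by Proposition 1.

We may assume $g\in\mathcal H$. Then $\mathbb Er_g=0$ by Lemma 1, so Markov's inequality gives $\|r_g\|_{\mathcal H}^2\le2(\kappa'+\kappa C)/(\delta M)$ except with probability at most $\delta$. On the intersection of the two events, Proposition 1 with $h=g$ gives (6), since projections do not increase norms.

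For (7), note that $\Delta_J\le\mu_J\le\kappa$. So the first term of (6) is at most

$$
\frac{8\kappa'}{\delta\mu_J}\cdot\frac1M+\frac{8\kappa^3}{\delta}\cdot\frac{C}{\mu_J\Delta_J^2M}.
$$

Since $J\ge1$, $\delta$ is arbitrary, and $4\kappa^2/(\mu_J^2M)\to0$, this proves (7) for fixed $J$.

Now let $J=J_M$ and $C>0$. The first term of (6) is also at most

$$
\frac{8\kappa^2(\kappa+\kappa'/C)}{\delta}\cdot\frac{C}{\mu_J\Delta_J^2M},
$$

where the first factor does not depend on $J$ or $M$. If the second factor stays bounded, then $\mu_J^3M\ge c$ for some $c>0$. Hence $\mu_J^2M\ge c^{2/3}M^{1/3}\to\infty$, and (7) follows as before. ∎

## Appendix B: Estimation Error

Let $g_J=\sum_{j\le J}\beta_j\psi_j$, where $\beta_j=\mathbb E_q[g\psi_j]$. Shi et al. (2018, Theorem 3) also bound $\|\hat g-g_J\|_q^2$ by the first three terms of (7). That statement is informative even when $g\notin\mathcal H$. It too follows from Proposition 1.

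**Theorem 2 (Estimation Error).** *Suppose that Assumptions 1–3 hold and $\gamma=\mu_J-\mu_{J+1}>0$. With probability at least $1-\delta-4\kappa^2/(\gamma^2M)$,*

$$
\|\hat g-g_J\|_q^2\le\frac1{\delta M}\left(\frac{16(\kappa'+\kappa C)}{\mu_J}+\frac{40\kappa^2C}{\gamma^2}\right).
$$

Since $\gamma\ge\Delta_J$ and $\mu_J\le\kappa$, this implies their bound in the same way that (6) implies (7).

*Proof.* For $j\le J$, represent $\psi_j$ by $\mu_j^{-1}S^*\psi_j\in\mathcal H$. The vectors $\sqrt{\mu_j}\,\psi_j$ are then orthonormal eigenvectors of $T$. Let $P$ be the orthogonal projection onto their span, and take $h=g_J$. By Bessel's inequality,

$$
Ph=h,\qquad \|h\|_q^2\le C,\qquad \|h\|_{\mathcal H}^2\le C/\mu_J.
$$

By Lemma 1, $b=\mathbb Er_h=S^*(h-g)$. In $L^2(\mathcal X,q)$, the function $h-g$ is orthogonal to $\psi_1,\dots,\psi_J$ and has squared norm at most $C$. Hence $Pb=0$ and $\|b\|_{\mathcal H}^2\le\mu_JC$.

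Assume $\varepsilon\le\gamma/2$, which fails with probability at most $4\kappa^2/(\gamma^2M)$. We use the argument of Davis & Kahan (1970). The operator $X=\hat P(I-P)$ satisfies

$$
\hat TX-XT=\hat P(\hat T-T)(I-P),\qquad \|\hat TX\|_{\rm op}\ge\hat\mu_J\|X\|_{\rm op},\qquad \|XT\|_{\rm op}\le\mu_{J+1}\|X\|_{\rm op}.
$$

By (4), $\hat\mu_J-\mu_{J+1}\ge\gamma/2$, so $\|X\|_{\rm op}\le2\varepsilon/\gamma$. Exchanging the roles of $T$ and $\hat T$ gives the same bound for $Y=P(I-\hat P)$.

Now $\hat Pr_h=\hat P(r_h-b)+Xb$ and $(I-\hat P)h=Y^*h$. Since $\gamma\le\mu_J$, Proposition 1 applies and yields

$$
\begin{aligned}
\|\hat g-g_J\|_q^2
&\le\frac8{\mu_J}\|r_h-b\|_{\mathcal H}^2+\frac{4\varepsilon^2}{\gamma^2}\left(\frac8{\mu_J}\|b\|_{\mathcal H}^2+2\mu_J\|h\|_{\mathcal H}^2\right)\\
&\le\frac8{\mu_J}\|r_h-b\|_{\mathcal H}^2+\frac{40\,C\varepsilon^2}{\gamma^2}.
\end{aligned}
$$

Lemma 1 bounds the expectation of the last line, and Markov's inequality completes the proof. ∎
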